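# Flow Decomposition with Subpath Constraints in Graphs with Cycles: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In *flow decomposition with subpath constraints* (FDSC), an integral flow must be split into weighted source-to-sink paths that contain a given set of simple paths. Williams, Tomescu and Mumey introduced the problem for acyclic graphs and asked for algorithms on graphs with cycles. We consider decompositions into walks, and determine how much spare flow such an algorithm needs. An instance has *margin* $\alpha$ if some source-to-sink walks contain all the constraints while using at most a $1/\alpha$ fraction of the flow on each edge. We show that every instance with margin 2 is feasible and that a solution, not necessarily minimum, can be found in polynomial time. For every fixed margin below 2, finding a solution is NP-hard, even if each of the $n$ edges carries $\Omega(\log n)$ further units of spare flow. We also show that feasibility is NP-complete when no edge lies in more constraints than its flow value, a condition that guarantees feasibility in acyclic graphs.

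**2012 ACM Subject Classification** Theory of computation → Network flows; Theory of computation → Problems, reductions and completeness

**Keywords and phrases** Flow decomposition, subpath constraints, Eulerian superpath, hardness of approximation

## 1 Introduction

A flow that arises from superimposing weighted routes does not usually determine them. The FDSC problem of Williams, Tomescu and Mumey [18] adds information in the form of *subpath constraints*, which are simple paths that must appear in the decomposition. They study directed acyclic graphs (DAGs), and close by asking about the complexity of feasibility and about graphs with cycles. The first question has since been answered by a polynomial-time algorithm [19] and then a linear-time one [7]. This paper concerns the second.

Cycles create two obstacles. First, constraints can overlap in a ring. On a triangle with edges $a,b,c$, the constraints $ab$, $bc$, $ca$ fit into one lap of a circular sequence, but walks containing all three must traverse some edge twice in total. Second, a constraint can cut off a cycle. Take the path $s,v,t$ with a cycle attached at $v$, and put one unit of flow on each edge. The single constraint $s,v,t$ makes this instance infeasible. Additional flow removes both obstacles, and we ask how much is needed.

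**Biological setting.** In de novo assembly, repeats give rise to cycles, and the sequences to be recovered are walks. Reads spanning several edges give the constraints, and the weight of a walk is the abundance of its sequence. One unit of weight suffices to satisfy the constraints on a walk, so higher abundances leave spare flow. In particular, if the data are error-free and all abundances are at least $\alpha$, then the instance has margin $\alpha$.

**Related work.** Integer programs for flow decomposition in graphs with cycles were given by Dias et al. [4] and by Sena and Tomescu [16]. The latter replace subpath constraints by weaker *subset constraints*. For a single walk, FDSC is a form of the Eulerian superpath problem [14]. Several versions of that problem are NP-hard [10, 11]. The closest result to ours is by Kapun and Tsarev [8], who prove hardness when edge multiplicities are prescribed exactly. Thus NP-hardness in the presence of cycles is not itself new. However, we know of no earlier result that determines how far the multiplicities must be relaxed for the problem to become tractable.

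If edges are read as letters, the problem resembles shortest common superstring with a separate budget for each letter. For total length, a 2-approximation was recently announced [12], while the known hardness factor is $333/332$ [9]. A letter-by-letter guarantee of 3 for arbitrary strings appears in [17]. From the superstring literature we borrow greedy cycle covers and the opening of their cycles [2], as well as rings of overlapping strings as choice gadgets [6].

**Contributions.** Throughout, decompositions consist of walks, and constraints are simple paths as in [18]. We prove that the threshold for tractability is exactly margin 2, unless P = NP.

On the negative side, fix $\varepsilon\in(0,1]$ and suppose that a flow $f$ on $n$ edges has a solution consisting of one walk. Then it is NP-hard even to find walks that contain the constraints and use each edge $e$ at most $(2-\varepsilon)f(e)+c\log n$ times, where $c>0$ depends only on $\varepsilon$ (Theorem 22). The additive term shows that the factor 2 is not a rounding effect of small flow values. Hardness at every margin below 2 follows (Corollary 23).

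On the positive side, we solve all instances with margin 2 in polynomial time (Theorem 15). This includes every instance that has a solution with no walk of weight one. Margins strictly above 2 follow quickly from known ideas. Margin exactly 2 needs a new alternating-path argument, which decides where to open the rings and how to join them.

Finally, on DAGs an instance without overdemanded edges is feasible [18, Corollary 9], and the algorithm of [18, Theorem 17] is polynomial for bounded total overdemand. With cycles, we show that feasibility is NP-complete at total overdemand zero, even with flow values in $\{1,2\}$ (Theorem 16).

## 2 Preliminaries

We regard walks as sequences of edges. A walk *contains* a path if the path occurs in it contiguously. Logarithms have base 2.

▶ **Definition 1.** A *flow network* $G=(V,E,f)$ is a directed multigraph with a source $s$ that has no incoming edges, a sink $t$ that has no outgoing edges, and a positive integer $f(e)$ on each edge. Flow is conserved at all vertices other than $s$ and $t$, and every vertex lies on an $s$-$t$ walk. The *value* of $f$ is the total flow leaving $s$.

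▶ **Definition 2** (Decomposition and constraints). A *flow decomposition* is a list of $s$-$t$ walks $W_i$ with positive integer weights $w_i$ such that $\sum_i w_iW_i(e)=f(e)$ for all $e$, where $W_i(e)$ counts the traversals of $e$ by $W_i$. *Subpath constraints* are a set $\mathcal R$ of $\ell$ simple paths, each with at least one edge, none of which contains another.

▶ **Problem 3** (FDSC). Given $(G,\mathcal R)$, find a flow decomposition in which every constraint is contained in some walk, or report that none exists.

Such a decomposition is a *solution*, and the instance is *feasible* if it has one. We write FD for the problem without constraints. Since a walk can have length $\sum_e f(e)$, we assume that flow values are given in unary. This only strengthens the lower bounds, and our algorithm needs it only to write out the walks.

The *demand* $d(e)$ is the number of constraints containing $e$. Following [18], $e$ is *overdemanded* if $d(e)>f(e)$.

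▶ **Definition 4** (Cover and margin). A *cover* is a finite list of walks in $G$, with arbitrary endpoints, such that every constraint is contained in one of them. Its *usage* $u(e)$ is the total number of traversals of $e$. An instance has *margin* $\alpha$ if some cover consisting of $s$-$t$ walks satisfies $\alpha u(e)\le f(e)$ for all $e$.

The walks of a solution form a cover with $u\le f$. If all their weights are at least $\alpha$, the instance has margin $\alpha$.

▶ **Definition 5** (Compatible pairs). An ordered pair $(P,Q)$ of distinct constraints is *compatible* if a nonempty suffix of $P$ is a prefix of $Q$. This common part is the *overlap* $\mathrm{ov}(P,Q)$. If it contains $e$, we say that the pair goes *through* $e$ and write $P\to_e Q$.

The overlap is unique, because the first edge of $Q$ occurs only once in $P$. It is shorter than both $P$ and $Q$, because neither contains the other.

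▶ **Lemma 6.** *If $P\to_e Q$, then the position of $e$ in $Q$ is smaller than its position in $P$. Moreover, the relation $\to_e$ is transitive.*

**Proof.** The first claim holds because $\mathrm{ov}(P,Q)$ is a proper suffix of $P$. Now let $P\to_e Q\to_e S$. The two overlaps are a prefix and a suffix of $Q$, and both include the only occurrence of $e$ in $Q$. Their intersection contains $e$, is a suffix of $P$, and is a prefix of $S$. By the first claim, $P\ne S$. ◀

▶ **Definition 7** (Linking). A *linking* is a set $M$ of compatible pairs, viewed as arcs on $\mathcal R$, in which each constraint has at most one successor and at most one predecessor. Its components are *chains* (directed paths, possibly with a single constraint) and *rings* (directed cycles). It is *acyclic* if it has no ring. Its *load* is
$$\lambda_M(e)=d(e)-|\{(P,Q)\in M: P\to_e Q\}|.$$
We let $\mu(e)$ be the minimum of $\lambda_M(e)$ over all linkings, acyclic or not.

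For a component $K$, define $\lambda_K(e)$ in the same way, counting only the constraints and pairs of $K$. By Lemma 6, the pairs of $K$ through $e$ arrange the constraints of $K$ containing $e$ into disjoint directed paths, and $\lambda_K(e)$ is the number of these paths. In particular, $\lambda_K(e)\ge1$ whenever a constraint of $K$ contains $e$.

▶ **Lemma 8.** *For every acyclic linking $M$ there is a cover with one walk per chain and usage $\lambda_M$. For every cover with usage $u$ there is an acyclic linking $M$ with $\lambda_M\le u$.*

**Proof.** For the first claim, glue the constraints of each chain along their overlaps.

For the second, fix one occurrence of each constraint in the cover. No fixed occurrence contains another, so within a walk they can be ordered with strictly increasing starts and ends. Link two consecutive occurrences if they share a position. This gives an acyclic linking $M$. If a traversal of $e$ lies in $j\ge1$ fixed occurrences, then these are consecutive, so the traversal lies in exactly $j-1$ overlaps of linked pairs. Hence $\lambda_M(e)$ counts the traversals of $e$ that lie in some fixed occurrence, and is at most $u(e)$. ◀

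Thus $f\ge\mu$ is necessary for feasibility.

## 3 Algorithms

### 3.1 FDSC reduces to FD when flow is left on every edge

We use the bridge edges of [18, Lemmas 7 and 8]. In a graph with cycles, that reduction can disconnect the network. Leaving one unit of flow on every edge prevents this.

▶ **Lemma 9.** *If an acyclic linking $M$ satisfies $\lambda_M(e)<f(e)$ for all $e$, then $(G,\mathcal R)$ is feasible, and a solution can be computed from $M$ in polynomial time.*

**Proof.** Take the cover given by Lemma 8. For each of its walks, add a *bridge edge* with flow one from its first vertex to its last. Lower the flow on the original edges to $f-\lambda_M$. Flow is still conserved and every original edge keeps positive flow, so the result is a flow network $G'$.

Replace each edge of $G'$ by as many copies as its flow, and add as many edges $(t,s)$ as the value of the flow. This multigraph is connected and balanced, so it has an Euler tour. Deleting the edges $(t,s)$ from the tour leaves $s$-$t$ walks, to which we give weight one. Replacing each bridge edge by its walk yields a decomposition of $f$ that contains all the constraints. ◀

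For $\mathcal S\subseteq\mathcal R$, an *$\mathcal S$-linking* is a linking in which only members of $\mathcal S$ may have a predecessor. The *greedy* $\mathcal S$-linking is built by repeatedly adding a pair of longest overlap among those that can be added, until no such pair remains. The next lemma is the classical exchange argument for greedy cycle covers [2], applied to one edge at a time. Greedy merging of constraints is also the approach taken on DAGs [19, 7].

▶ **Lemma 10.** *The greedy $\mathcal S$-linking has minimum load among all $\mathcal S$-linkings, on all edges simultaneously.*

**Proof.** Fix $e$. Among the $\mathcal S$-linkings with the most pairs through $e$, choose $M$ to contain as long an initial segment of the greedy choices as possible. If it contains all of them, it equals the greedy linking, which is maximal.

Otherwise, let $(P,Q)$ be the first greedy choice missing from $M$. At most two pairs of $M$ conflict with it, of the forms $(P,Q')$ and $(P',Q)$. Each was available when $(P,Q)$ was chosen, so its overlap is no longer than $\mathrm{ov}(P,Q)$. Therefore $\mathrm{ov}(P,Q')$ is a suffix of $\mathrm{ov}(P,Q)$, and $\mathrm{ov}(P',Q)$ is a prefix of it.

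Replace the conflicting pairs by $(P,Q)$. If one of them goes through $e$, so does $(P,Q)$. If both do, their overlaps intersect within $\mathrm{ov}(P,Q)$ in a path containing $e$. This path is a proper suffix of $P'$ and a proper prefix of $Q'$. Since constraints repeat no edge, $P'\neq Q'$. So $P'\to_e Q'$, and we add this pair as well. The number of pairs through $e$ has not decreased and the initial segment has grown, a contradiction. ◀

From now on, $\sigma$ denotes the greedy $\mathcal R$-linking, so that $\lambda_\sigma=\mu$. On a DAG, $\sigma$ has no ring and the reduction of [18] needs no leftover flow, so there $f\ge\mu$ characterizes feasibility. With cycles we have the following sufficient condition.

▶ **Corollary 11.** *If $f(e)>2\mu(e)$ for all $e$, then $(G,\mathcal R)$ is feasible.*

**Proof.** Delete one pair from each ring $K$ of $\sigma$. This adds one to the load on the edges of its overlap, and these edges have $\lambda_K(e)\ge1$. The result is acyclic and has load at most $2\mu$, so Lemma 9 applies. ◀

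### 3.2 An algorithm for margin two

Margin 2 implies only that $f\ge2\mu$, and Theorem 16 will show that feasibility is NP-complete under this condition alone. We therefore have to use the existence of the cover, without knowing it.

Assume that $f\ge2\mu$, and call $e$ *tight* if $f(e)=2\mu(e)$. We must improve the bound in the proof of Corollary 11 by one unit on every tight edge. We *process* the components of $\sigma$ one at a time, and save this unit in the first component that contains the edge. Initially, all chains are marked as processed. At any stage, let $U$ be the set of tight edges that lie in no constraint of a processed component.

▶ **Definition 12** (Entry). A constraint $S$ in an unprocessed ring of $\sigma$ is an *entry* if there is a linking $\tau$ in which $S$ has no predecessor and $\lambda_\tau(e)=\mu(e)$ for all $e\in U$.

The linking $\tau$ may have rings. Hence we can test whether $S$ is an entry, and find $\tau$, by applying Lemma 10 with $\mathcal S=\mathcal R\setminus\{S\}$.

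▶ **Lemma 13.** *If some cover has usage at most $f/2$ and some ring is unprocessed, then an entry exists.*

**Proof.** By Lemma 8, there is an acyclic linking $\tau$ with $\mu\le\lambda_\tau\le f/2$. Thus $\lambda_\tau=\mu$ on all tight edges. Take a chain of $\tau$ that meets an unprocessed ring of $\sigma$, and let $S$ be its first constraint lying in such a ring. If $S$ has a predecessor in $\tau$, that predecessor belongs to a processed component of $\sigma$. Their overlap then avoids $U$, so deleting this pair does not change the load on $U$. ◀

Opening a ring at an entry may still double its load on some edges of $U$. The key step is that a single link to another ring saves a unit on all these edges, and that this link leads to an entry again.

▶ **Lemma 14.** *Let $S$ be an entry in the ring $K$, let $P$ be its predecessor in $\sigma$, and let*
$$Z=\{e\in U: P\to_e S \text{ and } \lambda_K(e)=1\}.$$
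*If $Z\neq\emptyset$, we can find in polynomial time a constraint $S'$ in an unprocessed ring other than $K$ such that*

1. *$P\to_e S'$ for all $e\in Z$, and*
2. *$S'$ is an entry once $K$ is marked as processed.*

**Proof.** Let $\tau$ witness that $S$ is an entry. Set $S_1=S$. Given $S_i\in K$, let $P_i$ be its predecessor in $\sigma$, and let $S_{i+1}$ be the successor of $P_i$ in $\tau$. Stop at the first index $r$ for which $S_{r+1}$ does not exist or lies outside $K$. The $S_i$ are distinct, since $S_{i+1}$ determines $S_i$ and $S_1$ has no predecessor in $\tau$. So $r$ is well defined, and the $P_i$ are distinct too.

Fix $e\in Z$. Since $\lambda_K(e)=1$, the constraints of $K$ containing $e$ form a single directed path $\Pi$ of pairs of $\sigma$ through $e$. By Lemma 6, the position of $e$ strictly decreases along $\Pi$. We claim that, for $i=1,\dots,r$, the constraint $S_{i+1}$ exists and
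$$P_i\to_e S_i\qquad\text{and}\qquad P_i\to_e S_{i+1}. \tag{1}$$

We know that $P_1\to_e S_1$. Suppose that (1) holds for all indices below $i$ and that $P_i\to_e S_i$. Let $\tau_e$ consist of the pairs of $\tau$ through $e$. If $P_i$ had no successor in $\tau_e$, then
$$\bigl(\tau_e\setminus\{(P_j,S_{j+1}):j<i\}\bigr)\cup\{(P_j,S_j):j\le i\}$$
would be a linking with $|\tau_e|+1$ pairs through $e$. Its load on $e$ would be $\mu(e)-1$, which is impossible. Hence $S_{i+1}$ exists and $P_i\to_e S_{i+1}$.

If $i<r$, then $S_{i+1}$ belongs to $K$ and contains $e$, so it lies on $\Pi$. By Lemma 6, it comes after $P_i$. Consequently $P_{i+1}\to_e S_{i+1}$, and $P_{i+1}$ is no earlier than $P_i$ on $\Pi$. This completes the induction, and also shows that $P_r$ is no earlier than $P_1=P$ on $\Pi$.

Let $S'=S_{r+1}$, which does not depend on $e$. Since $P_r\to_e S'$, transitivity gives $P\to_e S'$. By the choice of $r$, the constraint $S'$ lies outside $K$. It contains $e\in U$, so its component is an unprocessed ring. Finally, deleting $(P_r,S')$ from $\tau$ changes the load only on edges of $P_r\in K$. None of these remains in $U$ once $K$ is processed, so $S'$ is then an entry. ◀

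▶ **Theorem 15.** *There is a polynomial-time algorithm that either finds a solution of $(G,\mathcal R)$ or correctly reports that no cover has usage at most $f/2$. In particular, it solves every instance with margin 2.*

**Proof.** Compute $\sigma$ and $\mu$. If $f(e)<2\mu(e)$ for some $e$, report that no such cover exists; this is correct by Lemma 8. Otherwise, set $M=\sigma$, mark the chains of $\sigma$ as processed, and repeat the following round while an unprocessed ring remains.

1. If the previous round supplied an entry, let $S$ be that entry. Otherwise let $S$ be any entry. If there is none, report that no such cover exists; this is correct by Lemma 13.
2. Let $K$, $P$ and $Z$ be as in Lemma 14. Delete $(P,S)$ from $M$.
3. If $Z\ne\emptyset$, find $S'$ by Lemma 14, add $(P,S')$ to $M$, and supply $S'$ to the next round.
4. Mark $K$ as processed.

There are at most $\ell$ rounds, each taking polynomial time. Whenever $(P,S')$ is added, $P$ has just lost its old successor, and $S'$ loses its old predecessor in the next round. So the final set $M$ is a linking. Each ring has become a chain, and each added pair leads from the end of one such chain to the start of the one created next. Thus $M$ is acyclic.

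To bound its load, assign to each chain $K$ of $\sigma$ the charge $\gamma_K(e)=\lambda_K(e)$. To each ring assign
$$\gamma_K(e)=\lambda_K(e)+[P\to_e S]-[P\to_e S'],$$
where brackets denote indicators and the last term is omitted if $Z=\emptyset$. Then $\lambda_M=\sum_K\gamma_K$ and $\gamma_K\le2\lambda_K$. Hence $\lambda_M(e)\le2\mu(e)<f(e)$ on every edge that is not tight.

Now let $e$ be tight. Since $\mu(e)=f(e)/2>0$, some component contains $e$. Let $K$ be the first one processed. If $K$ is a chain, then $\gamma_K(e)=\lambda_K(e)<2\lambda_K(e)$. If $K$ is a ring, then $e\in U$ during its round, and there are three cases.

- If $e\notin\mathrm{ov}(P,S)$, then $\gamma_K(e)\le\lambda_K(e)<2\lambda_K(e)$.
- If $\lambda_K(e)\ge2$, then $\gamma_K(e)\le\lambda_K(e)+1<2\lambda_K(e)$.
- Otherwise $e\in Z$, so $P\to_e S'$ and $\gamma_K(e)=1<2\lambda_K(e)$.

In every case, $\lambda_M(e)<2\mu(e)=f(e)$. Lemma 9 now gives a solution. ◀

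## 4 Lower bounds

### 4.1 Instances without overdemanded edges

We first combine the two obstacles from the introduction. A ring must be opened somewhere, and opening it blocks access to the cycles attached there.

▶ **Theorem 16.** *Deciding FDSC feasibility is NP-complete on instances in which no edge is overdemanded, $f\ge2\mu$, the flow has value one, all flow values are in $\{1,2\}$, and every constraint has at most nine edges.*

**Proof.** A solution is a single walk with at most $2|E|$ edges, so the problem is in NP. We reduce from satisfiability of formulas in which each literal occurs at most twice [13, Proposition 9.3]. We may assume that no clause is empty, repeats a literal, or contains complementary literals.

For each clause, create a vertex $c$ and a cycle $c,c',c$ with flow one, where $c'$ is new. For each literal $y$, occurring in the clauses $c_1,\dots,c_j$, create a path
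$$O_y=z_0,c_1,z_1,\dots,c_j,z_j,$$
where the vertices $z_i$ are new. If $j=0$, let $O_y$ be a new edge with new endpoints.

For each variable $x$, add two edges that join $O_x$ and $O_{\bar x}$ into a simple cycle, and put flow two on all edges of this cycle. The variable has two constraints: the part of the cycle from the start of $O_x$ to the end of $O_{\bar x}$, and the part from the start of $O_{\bar x}$ to the end of $O_x$. Finally, add an $s$-$t$ path of new edges, with flow one, whose inner vertices are the first vertices of the paths $O_x$, one for each variable $x$.

The edges of the variable cycles have demand at most two, and all other edges have demand zero. Linking the two constraints of each variable into a ring shows that $\mu\le1$ on the variable cycles. So the instance satisfies all the stated restrictions.

($\rightarrow$) Take a satisfying assignment. For a variable $x$ whose false literal is $y$, traverse its cycle twice, in the order $O_y,O_{\bar y},O_y,O_{\bar y}$. Both constraints occur before the last copy of $O_{\bar y}$ begins. Insert the cycle of each clause into this last copy, for one true literal $\bar y$ of the clause.

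Now splice the closed walk of each variable $x$ into the $s$-$t$ path at the first vertex of $O_x$. If $y=x$, use the start of the closed walk, and otherwise use the start of the last copy of $O_{\bar y}$. These operations do not interrupt the chosen occurrences of the constraints, so we obtain a solution.

($\leftarrow$) Let $W$ be the walk of a solution. If $O_x$ and $O_{\bar x}$ each occurred only once in $W$, the two constraints would force each to precede the other. So one of them occurs twice. Declare one such literal false for each variable.

If $y$ is false, the two occurrences of $O_y$ use all the flow on its edges. Thus, whenever $W$ enters a clause vertex along $O_y$, it also leaves along $O_y$. Now consider the only traversal of $(c,c')$. The preceding edge cannot be $(c',c)$, so it belongs to $O_y$ for some literal $y$ of the clause. This literal must be true. ◀

### 4.2 Encoding choices as edge usage

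The instances of Theorem 16 become feasible under any flow that is larger on every edge, by Corollary 11. To obtain a robust lower bound, we let many rings share an edge, and force some edge to pay for opening all of them.

▶ **Definition 17** (Test system). A *test system* consists of variables with values in $\{1,\dots,q\}$, where $q\ge2$, and a family of *tests*. A *literal* is a pair $(x,a)$ of a variable and a value, and each test is a set of exactly $m$ literals on distinct variables. An assignment $\varphi$ *selects* the literals $(x,\varphi(x))$. Its *score* is the largest number of selected literals in one test, or zero if there are no tests.

Given a test system, we build a graph $H$. For each test $T$, create a *test edge* $e_T$ with two new endpoints. For each literal $(x,a)$, create a path $O_{x,a}$ that traverses, in any order, the edges $e_T$ with $(x,a)\in T$. This path has a new vertex at its start, at its end, and between any two consecutive test edges. If the literal is in no test, the path is a single edge.

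Add an edge from the end of $O_{x,a}$ to the start of $O_{x,a+1}$, with values taken modulo $q$. Let the constraint $R_{x,a}$ consist of $O_{x,a}$, this edge, and $O_{x,a+1}$. It is a simple path, because a test has at most one literal on $x$. No constraint contains another, because each has its own joining edge. We call the edges of $H$ other than the test edges *private*.

Given positive integer weights on the edges of $H$ and an integer $w\ge1$, we extend the weights to a flow as follows. Add vertices $s,h,t$, and edges $(s,h)$ and $(h,t)$ with flow $w$. For each vertex $v$ of $H$, add an edge $(h,v)$ with flow $w+\mathrm{out}(v)$ and an edge $(v,h)$ with flow $w+\mathrm{in}(v)$. Here $\mathrm{out}(v)$ and $\mathrm{in}(v)$ are the total weights leaving and entering $v$ in $H$. The result is a flow network, which we call the *$w$-completion*. Its underlying graph does not depend on the weights or on $w$.

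▶ **Lemma 18.** *The following hold in any completion of $H$.*

1. *If some assignment has score at most $\kappa$, then some acyclic linking has load at most $m+\kappa$ on test edges, at most two on private edges, and zero elsewhere.*
2. *If every assignment has score $m$, then every cover has usage at least $2m$ on some test edge.*

**Proof.** The first edge of $R_{x,a}$ lies in only one other constraint, namely $R_{x,a-1}$. So the compatible pairs are exactly the pairs $(R_{x,a-1},R_{x,a})$, with overlap $O_{x,a}$. We identify this pair with the literal $(x,a)$. Every set of literals is then a linking, and it is acyclic if and only if it omits at least one literal of each variable.

Private edges have demand at most two, and edges outside $H$ have demand zero. A test edge $e_T$ has demand $2m$, so its load is $m$ plus the number of omitted literals of $T$.

For the first claim, omit exactly the selected literals. For the second, Lemma 8 gives an acyclic linking whose load is at most the usage of the cover. Choosing one omitted literal per variable defines an assignment. It has score $m$, so all literals of some test are omitted. ◀

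This already shows, with no complexity assumption, that the factor in Corollary 11 is optimal.

▶ **Corollary 19.** *For all $\alpha<2$ and $\beta\ge0$, there is an infeasible instance with $f(e)\ge\alpha\mu(e)+\beta$ for every edge $e$.*

**Proof.** Take $m$ variables with $q=2$, and all $2^m$ possible tests. Every assignment has score $m$. We have $\mu=m$ on test edges and $\mu\le1$ elsewhere. Give the test edges weight $2m-1$ and the private edges weight $m$, and take the $m$-completion. It is infeasible by Lemma 18, and satisfies the inequality for large $m$. ◀

### 4.3 Hardness below margin two

Minimizing the score is a form of vector scheduling, which Chekuri and Khanna [3] showed to be hard to approximate within any constant factor. We need two more specific properties. In the negative case an *entire* test must be selected, and tests must have logarithmic size. We obtain both from Label Cover, using the idea of pairwise disagreeing answers from Feige [5].

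A Label Cover instance consists of a simple bipartite graph with sides $A$ and $B$, and a map $\pi_{xy}:\{1,\dots,q\}\to\{1,\dots,q\}$ for each edge $xy$, where $x\in A$ and $y\in B$. A labeling $\varphi$ of the vertices *satisfies* $xy$ if $\pi_{xy}(\varphi(x))=\varphi(y)$. We use the following consequence of the PCP theorem and parallel repetition.

▶ **Theorem 20** ([1, 15]). *For every $\delta\in(0,1)$ there is $q\ge2$ such that it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies at most a $\delta$ fraction of the edges (no-instances).*

▶ **Lemma 21.** *Fix an integer $D\ge2$, let $\delta=D^{-3}$, and let $q$ be as in Theorem 20. Given a Label Cover instance with $N$ vertices, put $p=\lceil\log N\rceil$. In polynomial time we can build a test system with $m=Dp$ such that*

1. *for a yes-instance, some assignment has score at most $2p$, and*
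2. *for a no-instance, every assignment has score $m$.*

**Proof.** The variables are the pairs $(x,j)$ with $x\in A$ and $1\le j\le p$. An assignment is thus a list $\varphi_1,\dots,\varphi_p$ of labelings of $A$.

A *star* is a tuple $(y;x_1,\dots,x_D)$ in which $y\in B$ and all $x_i$ are neighbors of $y$. A vector $(a_1,\dots,a_D)$ of labels is *scattered* for this star if the values $\pi_{x_iy}(a_i)$ are pairwise distinct.

Consider each star with distinct $x_i$, and each $D\times p$ matrix $(a_{ij})$ of labels in which at most $p/D$ columns are not scattered. For each such choice, create the test
$$\{((x_i,j),a_{ij}) : 1\le i\le D,\ 1\le j\le p\}.$$
There are at most $N^{D+1}q^{Dp}=N^{O(1)}$ choices to examine.

For a yes-instance, let $\varphi$ satisfy all edges, and let every $\varphi_j$ be its restriction to $A$. In any star, all the labels $\varphi(x_i)$ project to $\varphi(y)$. So at most one literal is selected in each scattered column. The score is therefore at most $p+D\cdot p/D=2p$.

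For a no-instance, fix any assignment. Draw a random star by choosing $y$ with probability proportional to its degree, and then choosing $D$ neighbors independently and uniformly. Fix $j$, and let $\rho_y(b)$ be the fraction of neighbors $x$ of $y$ with $\pi_{xy}(\varphi_j(x))=b$. The probability that two given positions of the star have equal projections under $\varphi_j$ is
$$\mathbb E_y\sum_b\rho_y(b)^2\ \le\ \mathbb E_y\max_b\rho_y(b)\ \le\ \delta .$$
The last inequality holds because the middle term is the fraction of edges satisfied by the best extension of $\varphi_j$ to $B$.

Hence column $j$ of the matrix $(\varphi_j(x_i))$ fails to be scattered with probability at most $D^2\delta=1/D$. By averaging, there is a star for which at most $p/D$ columns are not scattered. Since $p/D<p$, at least one column is scattered, which forces the $x_i$ to be distinct. This star and this matrix define a test, and all its literals are selected. ◀

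▶ **Theorem 22.** *For every $\varepsilon\in(0,1]$ there is $c>0$ such that, given an FDSC instance with $n$ edges and a flow of value one, it is NP-hard to distinguish the following cases.*

1. *The instance has a solution, consisting of a single walk.*
2. *Every cover has usage $u(e)>(2-\varepsilon)f(e)+c\log n$ on some edge $e$.*

**Proof.** Apply Lemma 21 with $D=\lceil8/\varepsilon\rceil$, and build $H$ from the resulting test system. Give the test edges weight $m+2p+1$ and the private edges weight three, and let $f$ be the flow of the 1-completion. The construction takes polynomial time. We have $n\le N^C$ for a constant $C$ depending only on $\varepsilon$. Put $c=1/C$, so that $c\log n\le p$.

For a yes-instance, Lemmas 21 and 18 give an acyclic linking whose load is strictly below $f$ on every edge. By Lemma 9 there is a solution. It is a single walk, because $f$ has value one.

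For a no-instance, the same two lemmas show that every cover has usage at least $2m$ on some test edge $e$. Since $f(e)\le(D+3)p$ and $\varepsilon D\ge8$, we have
$$(2-\varepsilon)f(e)+c\log n\ \le\ (2D+6-\varepsilon D)p+p\ \le\ (2D-1)p\ \le\ 2m-1. \tag{2}$$
So the second case holds. ◀

▶ **Corollary 23.** *For every $\alpha\in[1,2)$ there is $c>0$ such that it is NP-hard to distinguish infeasible instances with $n$ edges from feasible ones in which a single $s$-$t$ walk $W$ contains all constraints and satisfies*
$$\alpha W(e)+c\log n\le f(e)\quad\text{for all } e.$$
*In particular, unless* P = NP, *no polynomial-time algorithm solves all feasible instances with margin $\alpha$.*

**Proof.** Use the preceding construction with $\varepsilon=2-\alpha$, and call its flow $f_0$. Put $w=2\max_e f_0(e)+p$. Give the test edges weight $2m-1$ and the private edges weight $w$, and let $f$ be the flow of the $w$-completion. Then $f\ge\alpha f_0+c\log n$. On test edges this follows from (2), and on all other edges it follows from $f\ge w$.

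For a yes-instance, the walk that decomposes $f_0$ has the required property. The linking used to construct it has load strictly below $f_0\le f$, so $f$ is feasible by Lemma 9. For a no-instance, every cover uses some test edge at least $2m$ times, so $f$ is infeasible. The last statement follows because solutions can be verified in polynomial time. ◀

▶ **Remark 24.** Theorem 22 and Corollary 23 also hold when all in-degrees and out-degrees are at most two. Replace each vertex by a binary in-tree and a binary out-tree with a common root, and attach the original edges to the leaves. Give each tree edge the total flow of the original edges attached below it. Walks between roots correspond bijectively to the original walks, and simple paths remain simple. The number of edges grows by a constant factor, which affects only $c$.

## 5 Discussion

For decompositions into walks under simple-path constraints, the feasibility results of [18] extend to graphs with cycles at the cost of a factor of two in the flow. At margin 2, merging constraints and replacing them by bridge edges still gives a polynomial-time algorithm. Below margin 2, no method does so unless P = NP, even with an additive allowance of $c\log n$ per edge. The lower bounds concern feasibility, so they also apply to any algorithm for the minimum version of the problem. Our algorithm, on the other hand, makes no attempt to minimize the number of walks.

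Two questions remain. First, we do not know whether the additive term in Theorem 22 is optimal. An allowance of $C\log n$ per edge, for a large constant $C$, might permit a factor below two. Second, the algorithm uses only the fact that no constraint repeats an edge, so it applies unchanged to trails. Reads that circle a tandem repeat several times fall outside this setting. The lower bounds carry over to such constraints, but our proof that margin 2 suffices does not.
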